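\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\hG}{\widehat{\bm{\Gamma}}}
\newcommand{\bDel}{\bm{\Delta}}
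\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Cov}{Cov}

\title{Locally Minimax Sparse Sliced Inverse Regression\\ via Anchored Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared error of sparse sliced inverse regression is of order $s\log(ep/s)/n$ in the worst case. We determine the optimal error around each individual sparse configuration, with no restriction on the spread of the eigenvalues, and attain it with one polynomial-time estimator based on random projections. When the active rows have comparable norms, the error is $s/n$, with no logarithm, as soon as $n\gtrsim s\log(ep/s)$. Zhang, Wu and Chen (2023) stated the rate $s\log(p)/n$ for $n\gtrsim s^3\log p$. The number of projections falls from quadratic to nearly linear in $p$, and the sparsity need not be known. We also show that their lower bound and their upper bound for general covariance do not hold as stated.
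\end{abstract}

\section{Introduction}

Sufficient dimension reduction replaces a long vector of covariates by a few linear combinations that retain all its information about the response. Given $Y\in\R$ and $\bX\in\R^p$, one looks for $\bbeta\in\R^{p\times d}$, with $d$ as small as possible, such that
\[
Y\perp\!\!\!\perp \bX\mid\bbeta^\top\bX .
\]
The columns of $\bbeta$ span the central subspace. Sliced inverse regression (SIR; Li, 1991) estimates them through a generalized eigenvalue problem with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

SIR is inconsistent unless $p/n\to0$ (Lin et al., 2018), so in high dimension one assumes that $\bbeta$ has only $s$ nonzero rows. For bounded $d$, the minimax squared error is then $s\log(ep/s)/(n\lambda_d)$ (Lin et al., 2021). Tractable estimators are due to Lin et al.\ (2019) and Tan et al.\ (2020), and Huang et al.\ (2023) let $d$ grow. These are worst-case results, in which every active covariate pays the logarithmic factor.

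Zhang, Wu and Chen (2023), ZWC below, adapted the random projection ensemble of Gataric et al.\ (2020) to SIR.\footnote{All statements about ZWC refer to the arXiv version of their paper.} Their main theorem bounds the squared error of the resulting estimator, SSIRvRP, by a multiple of $l\log(p)/n$, where $l\ge s$ is supplied by the user. It requires an incoherence condition, which says that the active rows have comparable norms, and $n\gtrsim s^3\log p$.

In this paper we replace that rate by one that adapts to $\bbeta$. Give the $j$-th covariate the score $w_j=\sum_{i=1}^d\lambda_i(\beta^{(j,i)})^2$, and sort the scores as $w_{(1)}\ge\dots\ge w_{(p)}$. For $N>0$ put
\begin{equation}\label{rho}
m_N=\max\Big\{j: Nw_{(j)}\ge\log\frac{ep}{j}\Big\},\qquad
\rho_N=1\wedge\frac1{\lambda_d}\Big(\frac{m_N}{N}+\sum_{j>m_N}w_{(j)}\Big),
\end{equation}
where $\max\emptyset=0$. For a well-conditioned but unknown covariance, our estimator has squared error $O(\rho_{cn})$ at every $\bbeta$ (Theorem~\ref{upper} and Corollary~\ref{cor1}). Conversely, apart from one degenerate case, no estimator improves on $\rho_{Cn}$ near any given sparse configuration. This remains so if it is told the covariance, and the rows up to their order and a small relative error (Theorem~\ref{lower}). For fixed eigenvalues the comparison is as follows.

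\begin{center}
\begin{tabular}{lcc}
\toprule
 & ZWC & This paper\\
\midrule
Squared error, incoherent $\bbeta$ & $l\log(p)/n$, $l\ge s$ & $s/n$\\
Squared error, any $s$-sparse $\bbeta$ & not covered & $s\log(ep/s)/n$\\
Sample size & $s^3\log p$ & $s\log(ep/s)$\\
Number of projections & $p^2\log p$ & $p\log p\,\log n$\\
Largest eigenvalue of $\Cov(\bX)$ & bounded & may diverge\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Related literature.}
For SIR, the closest result is that of Neykov et al.\ (2015). They recover the support from order $s\log p$ observations when $d=1$, $\bX$ is standard normal and the active coefficients have equal magnitudes. Refitting on the recovered support removes the logarithm in that case. Chen et al.\ (2010) proved an oracle property for fixed $p$. Stepwise selection for SIR was studied by Jiang and Liu (2014) and by Yu et al.\ (2016), whose trace criterion we use.

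In the linear model it is known that large coefficients need not pay the logarithm. T.~Zhang (2011) showed this for forward--backward selection, and Feng and Zhang (2019) for sorted concave penalties. Our upper bound has the same form as theirs. Ndaoud (2019, 2020) located the transition between the two rates under a minimum signal condition; see also Y.~Zhang et al.\ (2025). In SIR no linear model holds and the target is a subspace. All the eigenvalues together decide which covariates can be found, while the smallest sets the scale of the error.

Several of our tools are borrowed. The least squares view of SIR goes back to Chen and Li (1998). The penalty is of the type studied by Birg\'e and Massart (2001) and Abramovich et al.\ (2006). The forward step is the stochastic greedy method of Mirzasoleiman et al.\ (2015), analysed through the submodularity ratio of Das and Kempe (2011), as in Khanna et al.\ (2017).

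\textbf{Notation.}
We write $[p]=\{1,\dots,p\}$, and $\ell(j)=\log(ep/j)$ with $\ell(0)=\ell(1)$. Superscripts select entries, rows and submatrices, as in $\bm U^{(j,\cdot)}$ and $\bm U^{(S,S)}$. The set of nonzero rows of $\bm U$ is $\supp(\bm U)$, and $P_S$ is the coordinate projection onto $S\subseteq[p]$. We put $\langle\bm U,\bm V\rangle=\tr(\bm U^\top\bm V)$ and $\|\bm U\|_{\bm\Omega}^2=\langle\bm U,\bm\Omega\bm U\rangle$ for $\bm\Omega\succeq0$. The $d$-th singular value is $\sigma_d(\cdot)$, and $\|Z\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|Z|^q)^{1/q}$.

\textbf{Organization of the paper.}
Section~\ref{method} defines the estimator, and Section~\ref{theory} states the upper and lower bounds. Section~\ref{need} explains why SSIRvRP has to be modified. Section~\ref{hyper} treats the hyperparameters and Section~\ref{disc} lists limitations. The proofs are in the Appendix.

\section{Method}\label{method}

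\subsection{Sparse SIR revisited}

Fix a partition of the range of $Y$ into $H$ slices. Let $\tilde Y\in[H]$ be the slice containing $Y$, and $p_h=\PP(\tilde Y=h)$. Put $\bS=\Cov(\bX)$ and $\bS_E=\Cov\{\E(\bX|\tilde Y)\}$, and let $d\in[H-1]$ be the rank of $\bS_E$. The target $\bbeta=(\bbeta_1,\dots,\bbeta_d)$ solves
\[
\bS_E\bbeta_i=\lambda_i\bS\bbeta_i,\qquad \bbeta^\top\bS\bbeta=\bI_d,\qquad 1\ge\lambda_1\ge\dots\ge\lambda_d>0 .
\]
It spans the central subspace under the usual linearity and coverage conditions, which we do not otherwise use. Let $\bm\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$.

The data are $n$ independent copies of $(\bX,\tilde Y)$. Let $\hS$ be the sample covariance matrix with divisor $n$. Let $\hG\in\R^{p\times H}$ have columns $\hat p_h^{1/2}(\bar\bX_h-\bar\bX)$, where $\hat p_h$ and $\bar\bX_h$ are the frequency and the mean of slice $h$; an empty slice gives a zero column. The SIR kernel is $\hS_E=\hG\hG^\top\preceq\hS$.

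For $S\subseteq[p]$, consider the pair $(P_S\hS_EP_S,\,P_S\hS P_S)$ on the range of its second member. Denote its nonzero generalized eigenvalues by $\hat\lambda_1(S)\ge\hat\lambda_2(S)\ge\cdots$ and the corresponding $\hS$-orthonormal eigenvectors by $\hat\bv_i(S)$. There are at most $H$ of them, and $\hat\lambda_i(S)\le1$. Define
\[
T(S)=\sum_i\hat\lambda_i(S)\le H,\qquad \hat w_j(S)=\sum_i\hat\lambda_i(S)\{\hat v_i^{(j)}(S)\}^2 .
\]
These play the roles of the selection criterion and the importance score of ZWC.

\subsection{A sparse SIR estimator via anchored random projection}

A uniformly drawn low-dimensional projection seldom contains two given covariates, so it mostly measures marginal association. We therefore anchor the projections: each keeps the coordinates selected so far and adds a random one. As in SSIRvRP, they come in $A$ groups of size $B$, and the best of each group is retained. We take $B=\lceil p/A\rceil$, so that $A$ forward steps cost about $p$ eigenvalue problems rather than $Ap$.

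Sets of different sizes are compared through a penalty. For a constant $\delta>0$, let
\[
\tau(j)=\frac{\delta\,\ell(j)}{n},\qquad \pen(k)=\sum_{j=1}^k\tau(j),\qquad \Phi(S)=T(S)-\pen(|S|).
\]
Algorithm~\ref{alg} gives the procedure. Ties are broken by any fixed rule.

\begin{algorithm}[!h]
\caption{Sparse SIR via anchored random projection}\label{alg}
\KwIn{$\hS_E$, $\hS$, $d$, $\delta>0$, $R\in\mathbb N$, $\bar s\in[p]$}
$S_0\leftarrow\emptyset$\;
\For{$r=1,\dots,R$}{
 \For{$A=1,2,4,\dots$ with $A<2\bar s$}{
  $S_{r,A}\leftarrow S_{r-1}$ and $B\leftarrow\lceil p/A\rceil$\;
  \For{$a=1,\dots,A$}{
   draw $j_1,\dots,j_B$ independently and uniformly from $[p]$\;
   add to $S_{r,A}$ the index $j_b$ that maximizes $T(S_{r,A}\cup\{j_b\})$\;
  }
 }
 let $S$ maximize $\Phi$ among $S_{r-1}$ and the sets $S_{r,A}$\;
 \While{some $j\in S$ has $\widehat\Sigma^{(j,j)}\hat w_j(S)\le\tau(|S|)$}{remove one such $j$ from $S$\;}
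 $S_r\leftarrow S$\;
}
\KwOut{$\widehat\bbeta=(\hat\bv_1(S_R),\dots,\hat\bv_d(S_R))$, with missing columns set to zero}
\end{algorithm}

\section{Theoretical analysis}\label{theory}

\subsection{Upper bound for general covariance}

We make two assumptions.
\begin{description}
\item[(C1)] $\bS\succeq\theta\bI_p$ for some $\theta\in(0,1]$, and $\max_j\Sigma^{(j,j)}\le1$.
\item[(C2)] $\min_hp_h\ge p_0>0$, and $\|\bu^\top(\bX-\E\bX)\|_{\psi_2}\le\sigma\|\bu\|_{\bS}$ for all $\bu\in\R^p$.
\end{description}
The value $1$ in (C1) is a choice of units. Equicorrelated and factor designs are allowed. The second part of (C2) holds if $\bX$ is normal. It also holds if $\bX$ is normal within each slice, because then $p_h\E[\{\bu^\top(\bX-\E\bX)\}^2|\tilde Y=h]\le\|\bu\|^2_{\bS}$ gives $\sigma\lesssim p_0^{-1/2}$. Condition (C2) replaces the high-level Assumption (A3) of ZWC, which involves the inverse Cholesky factor of $\hS$ and so presupposes $p<n$.

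Constants $c,C,C_0,\dots$ depend only on $(\theta,\sigma,p_0)$ unless we say otherwise. Note that $d<H\le1/p_0$. The eigenvalues $\lambda_i$ are not treated as constants. We use the loss of ZWC,
\[
L(\widehat\bbeta,\bbeta)=\|\widehat\bbeta\widehat\bbeta^\top-\bbeta\bbeta^\top\|_\F,\qquad \Risk(\widehat\bbeta)=\E\{L^2(\widehat\bbeta,\bbeta)\wedge1\}.
\]
Let $K=320/\theta^2$. For $J\subseteq[p]$, define
\[
\cE(J)=\frac{|J|}{n}+\tau(|J|)\cdot\#\{j\in J:w_j<K\tau(|J|)\}+\|P_{J^c}\bbeta\bm\Lambda^{1/2}\|_{\bS}^2 .
\]
The three terms are the costs of estimating the rows in $J$, of searching for the weak ones among them, and of ignoring the rest.

\begin{theorem}\label{upper}
Assume {\rm(C1)} and {\rm(C2)}. There are constants $\delta_0$ and $C$ such that, for every $\delta\ge\delta_0$ and $t\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\PP\bigg[L^2(\widehat\bbeta,\bbeta)\wedge1\le\frac{C}{\lambda_d}\Big\{\min_{|J|\le\bar s}\cE(J)+\frac tn\Big\}\bigg]\ge1-8e^{-t}-Hn\,e^{-\theta^2R/880}.
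\]
If $R\ge1760\,\theta^{-2}\log n$, then $\Risk(\widehat\bbeta)\le C\lambda_d^{-1}\{\min_{|J|\le\bar s}\cE(J)+1/n\}$.
\end{theorem}

The theorem has no condition on sparsity, incoherence, sample size or the ratio $\lambda_1/\lambda_d$. In the rest of this section, $\delta\ge\delta_0$ is a fixed constant, $R\ge1760\,\theta^{-2}\log n$ and $\bar s\ge|\supp(\bbeta)|$. The choice $\bar s=p$ is always valid. Constants may now depend on $\delta$, and on $\theta_1\ge1$ when we assume $\bS\preceq\theta_1\bI_p$.

\begin{corollary}\label{cor1}
Assume {\rm(C1)} and {\rm(C2)}, and let $s=|\supp(\bbeta)|\le p$.
\begin{enumerate}
\item[\rm(i)] $\Risk(\widehat\bbeta)\le Cs\log(ep/s)/(n\lambda_d)$.
\item[\rm(ii)] If $nw_{(s)}\ge K\delta\log(ep/s)$, then $\Risk(\widehat\bbeta)\le Cs/(n\lambda_d)$.
\item[\rm(iii)] If $\bS\preceq\theta_1\bI_p$, then $\Risk(\widehat\bbeta)\le C\rho_{n/(K\delta)}$.
\end{enumerate}
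\end{corollary}

\begin{remark}\label{rem1}
Suppose that $\bS\preceq\theta_1\bI_p$ and that the nonzero rows of $\bbeta$ have norms within a factor $\mu$ of each other. Then $w_{(s)}\ge d\lambda_d/(\theta_1s\mu^2)$, so (ii) applies once $n\lambda_d\ge C\mu^2s\log(ep/s)$. At the confidence level $1-p^{-c}$ used by ZWC, Theorem~\ref{upper} with $R\gtrsim\log(np)$ gives $(s+\log p)/(n\lambda_d)$.

For general $\bS$, ZWC impose incoherence on $\bm\gamma=\bL^\top\bbeta$, where $\bS=\bL\bL^\top$ is the Cholesky factorization with the active covariates listed first. The last active covariate $j$ has $\bm\gamma^{(j,\cdot)}=L^{(j,j)}\bbeta^{(j,\cdot)}$, and hence $w_j\ge d\lambda_d/(s\mu^2)$. So (ii) applies at the same sample size if their condition holds for every order of the active covariates. If it holds for one order only, $\bbeta$ may have small rows, and we claim only (i) and (iii).
\end{remark}

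\begin{remark}
A strong direction can reveal the support of a weak one. Let $d=2$, $\bS=\bI_p$ and $\lambda_1\asymp1$, and let $\bbeta_1,\bbeta_2$ have entries $\pm s^{-1/2}$ on a common support. For $n\ge Cs\log(ep/s)$, part (ii) gives consistency whenever $n\lambda_2/s\to\infty$. This can happen with $n\lambda_2\ll\log p$, where the worst-case rate gives no information.
\end{remark}

\subsection{Lower bound}

Fix $\bS$ satisfying (C1) and $\bS\preceq\theta_1\bI_p$. Fix $\bm z_1,\dots,\bm z_H\in\R^d$ with $\sum_h\bm z_h=\bm0$ and $H^{-1}\sum_h\bm z_h\bm z_h^\top=\bI_d$. For $\bb\in\R^{p\times d}$ of rank $d$ with $\bb^\top\bS\bb\preceq\bI_d/2$, let $\PP_{\bb}$ be the law under which $Y=\tilde Y$ is uniform on $[H]$ and
\[
\bX\mid(\tilde Y=h)\sim\mathcal N_p(\bS\bb\bm z_h,\ \bS-\bS\bb\bb^\top\bS).
\]
Under this law (C2) holds, $\Cov(\bX)=\bS$ and $\bbeta\bm\Lambda\bbeta^\top=\bb\bb^\top$. The central subspace is spanned by $\bb$, the scores are $w_j=\|\bb^{(j,\cdot)}\|_2^2$, and the $\lambda_i$ are the eigenvalues of $\bb^\top\bS\bb$. Write $\rho_N(\bb)$ for the resulting value of \eqref{rho}.

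The neighbourhood $\mathcal U(\bb)$ consists of all row permutations of matrices $\bb+\bm e$ with
\[
\|\bm e^{(j,\cdot)}\|_2\le\tfrac18\|\bb^{(j,\cdot)}\|_2\quad\text{for all }j,\qquad \|\bm e\|_\F\le\tfrac18\sigma_d(\bb).
\]

\begin{theorem}\label{lower}
Let $\bb$ have rank $d$, at most $p/16$ nonzero rows, and $\|\bb\|_\op^2\le1/(4\theta_1)$. Put $N=180\,\theta_1n$. If $m_N\ne d$, then
\[
c\,\rho_{N}(\bb)\le\inf_{\widetilde\bbeta}\sup_{\bb'\in\mathcal U(\bb)}\Risk(\widetilde\bbeta)\le\sup_{\bb'\in\mathcal U(\bb)}\Risk(\widehat\bbeta)\le C\rho_{n/(2K\delta)}(\bb).
\]
The risks are computed under $\PP_{\bb'}$, and $\widetilde\bbeta$ may depend on $\bb$, $\bS$ and the $\bm z_h$. If $m_N=d$, the same holds with the term $m_N/N$ omitted on the left.
\end{theorem}

Thus Algorithm~\ref{alg} is optimal on all these neighbourhoods simultaneously, up to constant factors in the risk and the sample size. The case $m_N=d$ is special because a $d$-dimensional subspace carried by $d$ coordinates is determined by its support.

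\subsection{Minimax rate under incoherence}

Following ZWC, let $\bm\Theta_{p,d,s}(\mu)$ be the set of $p\times d$ matrices with orthonormal columns and at most $s$ nonzero rows, whose norms are within a factor $\mu$ of each other. Let $\mathcal M$ be the set of laws with equiprobable slices, $\bX$ normal within slices, $\bS=\bI_p$, $\lambda\le\lambda_d\le\lambda_1\le3\lambda$ and $\bbeta\in\bm\Theta_{p,d,s}(\mu)$.

\begin{corollary}\label{cor2}
Let $2d\le s\le p/16$, $\mu\ge2$ and $\lambda\le1/8$. Then
\[
\inf_{\widetilde\bbeta}\sup_{\mathcal M}\Risk(\widetilde\bbeta)\asymp
\begin{cases}
1\wedge\dfrac{s\log(ep/s)}{n\lambda},& n\lambda\le c\,\mu^2s\log(ep/s),\\[2ex]
\dfrac{s}{n\lambda},& n\lambda\ge C\mu^2s\log(ep/s),
\end{cases}
\]
and Algorithm~\ref{alg} attains both rates.
\end{corollary}

Theorem 3 of ZWC asserts a lower bound of order $\sqrt{s\log(p/s)/n}$ for the sine distance over $\bm\Theta_{p,d,s}(3)$ when $n\gtrsim s^2\log(p/s)$. With $\lambda$ fixed, as it is in their analysis, and with $s\to\infty$ and $p/s\to\infty$, this range falls in our second case. By \eqref{proj} below, the expected sine distance of our estimator is then $O(\sqrt{s/n})$, so the assertion fails. In their proof the rotation $\widetilde{\bm U}$ is chosen separately for each hypothesis but is later treated as common to all of them.

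\section{The need for anchoring}\label{need}

SSIRvRP (Algorithm 1 of ZWC) draws $A$ groups of $B$ uniform $k$-subsets of $[p]$. From each group it keeps the subset with the largest $\sum_{i\le d}\hat\lambda_i$. It averages $\sum_{i\le d}(\hat\lambda_i-\hat\lambda_{d+1})(\hat v_i^{(j)})^2$ over these subsets and applies SIR to the $l$ covariates with the largest averages.

\begin{prop}\label{counter}
Fix $B\ge1$ and $k,l\ge2$. For every sufficiently large $p$ there is a law with $d=1$ and $H=s=2$ such that:
\begin{enumerate}
\item[\rm(i)] for all large $n$, the hypotheses of Theorem 2 of ZWC hold with constants free of $p$;
\item[\rm(ii)] the loss $L$ of SSIRvRP is at least $1/3$ with probability tending to one as $n,A\to\infty$.
\end{enumerate}
\end{prop}

Their theorem places no condition on $B$, so it fails as stated, and a sharper analysis of the same algorithm could not give Theorem~\ref{upper}. The gap is in the use of their Lemma 2, which reorders the covariates for each projection. After reordering, $\bm\gamma$ need not be supported on the active set. The proposition does not concern their theorem for $\bS=\bI_p$.

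\section{Choice of hyperparameters}\label{hyper}

The constant $\delta$ depends only on $(\theta,\sigma,p_0)$, and $R$ is of order $\log n$. Neither depends on $s$, $\mu$ or the $\lambda_i$. The dimension $d$ is used only in the output line.

Each value of $A$ uses at most $3p$ projections per round, and there are at most $2\bar sR$ removals in all. Hence the algorithm solves $O\{pR\log(2\bar s)\}$ generalized eigenvalue problems, each of dimension at most $2\bar sR$. Those within a group can be solved in parallel. A large $\bar s$ costs time but does not worsen the bound, unlike a large $l$ in SSIRvRP.

\section{Discussion}\label{disc}

The difficulty of a sparse SIR problem is governed by the ordered scores and by $\lambda_d$, and one random projection estimator adapts to both. The results have limits. The number of slices is bounded and the covariates are sub-Gaussian. The lower bound needs a bounded condition number and eigenvalues $\lambda_i$ below a constant. The transition in Corollary~\ref{cor2} is located only up to a constant factor. The groups must be processed one after another. Finally, the constants are conservative, and we have not studied the algorithm numerically.

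\section{Appendix}

\subsection{Proof of Theorem \ref{upper}}

We use three lemmas, proved in Section~\ref{aux}. For $\bD\in\R^{p\times H}$ put
\[
Q(\bD)=2\langle\hG,\bD\rangle-\|\bD\|_{\hS}^2,\qquad \widehat\bD_S=(P_S\hS P_S)^+\hG,
\]
where $+$ denotes the Moore--Penrose inverse.

\begin{lemma}\label{ls}
The following hold for all $S,M\subseteq[p]$.
\begin{enumerate}
\item[\rm(a)] $\widehat\bD_S=\sum_i\hat\lambda_i^{1/2}(S)\hat\bv_i(S)\hat\bu_i^\top$ with orthonormal $\hat\bu_i$, so $\hat w_j(S)=\|\widehat\bD_S^{(j,\cdot)}\|_2^2$. Moreover, $T(S)=Q(\widehat\bD_S)=\max\{Q(\bD):\supp(\bD)\subseteq S\}$.
\item[\rm(b)] $T(S)-T(S\setminus\{j\})\le\widehat\Sigma^{(j,j)}\hat w_j(S)$ for $j\in S$.
\item[\rm(c)] If $\hS^{(S\cup M,S\cup M)}\succeq(\theta/2)\bI$ and $\widehat\Sigma^{(j,j)}\le2$ for $j\in M$, then
\[
\sum_{j\in M}\{T(S\cup\{j\})-T(S)\}\ge\frac\theta4\{T(S\cup M)-T(S)\}.
\]
\end{enumerate}
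\end{lemma}

Call $U\subseteq[p]$ \emph{small} if $|U|\tau(|U|)\le6H$. In the next lemma the data are fixed.

\begin{lemma}\label{det}
Let $|J|=m\in[\bar s]$, $\supp(\bD^\circ)\subseteq J$, $\bXi=\hG-\hS\bD^\circ$ and $\varepsilon^2\ge1/n$. Assume {\rm(C1)} and the following.
\begin{enumerate}
\item[\rm(D1)] $m\tau(m)\le H+1$ and $\tau(m)\cdot\#\{j\in J:\|\bD^{\circ(j,\cdot)}\|_2^2<K\tau(m)\}\le\varepsilon^2$.
\item[\rm(D2)] $\frac12\bS^{(U,U)}\preceq\hS^{(U,U)}\preceq2\bS^{(U,U)}$ for every small $U$.
\item[\rm(D3)] $\langle\bXi,\bDel\rangle^2\le\|\bDel\|_{\hS}^2\{\varepsilon^2+\frac{\theta}{64}|U\setminus J|\,\tau(|U|)\}$ whenever $U\supseteq J$ is small and $\supp(\bDel)\subseteq U$.
\end{enumerate}
Then $U=J\cup S_R$ is small. With probability at least $1-Hne^{-\theta^2R/880}$ over the projections,
\[
\|\widehat\bD_{S_R}-\bD^\circ\|_{\hS}^2+|U\setminus J|\,\tau(|U|)\le C\varepsilon^2 .
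\]
\end{lemma}

Let $\bG$ have columns $p_h^{1/2}\{\E(\bX|\tilde Y=h)-\E\bX\}$. With $\bm W_U=(\bS^{(U,U)})^{-1/2}$, put $\zeta(\emptyset)=0$ and
\[
\zeta(U)=\max\big\{\|\bm W_U\hS^{(U,U)}\bm W_U-\bI\|_\op,\ \|\bm W_U(\hG-\bG)^{(U,\cdot)}\|_\F\big\}.
\]

\begin{lemma}\label{conc}
Under {\rm(C2)} there are $c_0,C_0>0$ such that $\PP\{\zeta^2(U)>C_0(|U|+u)/n\}\le2e^{-u}$ for every fixed $U$ and every $u\ge1$ with $|U|+u\le c_0n$.
\end{lemma}

Let $J$ attain the minimum in the theorem, and put $m=|J|$ and $\cE_t=\cE(J)+t/n$. We may assume that $\cE_t\le c_1\lambda_d$ for a small constant $c_1<1$, since otherwise the claim holds with $C=1/c_1$. Then $t\le c_1n$. Also $J\ne\emptyset$, because $\cE(\emptyset)=\tr\bm\Lambda\ge\lambda_d$.

\underline{\it Step (i): the reference matrix.}
Let $\bD^*=\bS^{-1}\bG$ and $\bD^\circ=P_J\bD^*$. Since $\bG\bG^\top=\bS_E=\bS\bbeta\bm\Lambda\bbeta^\top\bS$, we have $\bD^*\bD^{*\top}=\bbeta\bm\Lambda\bbeta^\top$. Hence $\bD^*$ has rank $d$ and squared row norms $w_j$, and
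\[
\|\bD^*\|_{\bS}^2\le H,\qquad \|\bD^*-\bD^\circ\|_{\bS}^2\le\cE_t\le1 .
\]
Let $m_0$ be the number of $j\in J$ with $w_j<K\tau(m)$. Then $m_0\tau(m)\le\cE_t$ and $(m-m_0)K\tau(m)\le\|\bD^*\|_\F^2\le H/\theta$. So (D1) holds for any $\varepsilon^2\ge\cE_t$.

\underline{\it Step (ii): uniform concentration.}
Fix $I\subseteq[p]$ and $1\le t'\le c_0n/2$, and let $\delta\ge36H/c_0$. For a small $U\supseteq I$ put $f=|U\setminus I|$ and $u=t'+2f\ell(f)$. The function $k\ell(k)$ increases on $\{0,\dots,p\}$, so $|U|+u\le t'+3|U|\ell(|U|)\le c_0n$. At most $e^{f\ell(f)}$ sets share a given $f$. By Lemma~\ref{conc}, outside an event of probability $2e^{-t'}\sum_{f\ge0}e^{-f}\le4e^{-t'}$,
\begin{equation}\label{union}
\zeta^2(U)\le C_0\{|I|+3f\ell(f)+t'\}/n\qquad\text{for all small }U\supseteq I .
\end{equation}
First take $I=\emptyset$ and $t'=c_1n\ge t$. For small $c_1$ and large $\delta_0$ this gives $\zeta^2(U)\le C_0(18H/\delta+c_1)\le1/4$, and (D2) follows.

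Next take $I=J$ and $t'=t$. The logarithm is removed by the inequality
\[
f\ell(f)=f\ell(m+f)+f\log(1+m/f)\le f\ell(|U|)+m\qquad(f\ge1),
\]
which turns \eqref{union} into
\begin{equation}\label{zeta}
\zeta^2(U)\le4C_0\{\cE_t+f\tau(|U|)/\delta\}.
\end{equation}
Both events hold with probability at least $1-8e^{-t}$, and we work on their intersection.

Write $\bXi=(\hG-\bG)-(\hS-\bS)\bD^\circ+\bS(\bD^*-\bD^\circ)$. If $U\supseteq J$ is small and $\supp(\bDel)\subseteq U$, then
\[
|\langle\bXi,\bDel\rangle|\le\|\bDel\|_{\bS}\big\{\zeta(U)(1+\|\bD^\circ\|_{\bS})+\cE_t^{1/2}\big\}.
\]
Here $\|\bD^\circ\|_{\bS}\le\sqrt H+1$ and $\|\bDel\|_{\bS}^2\le2\|\bDel\|_{\hS}^2$. So \eqref{zeta} gives $\langle\bXi,\bDel\rangle^2\le C_1\|\bDel\|^2_{\hS}\{\cE_t+f\tau(|U|)/\delta\}$ with $C_1\ge1$. Thus (D3) holds for $\varepsilon^2=C_1\cE_t$ and $\delta_0\ge64C_1/\theta$.

Put $U=J\cup S_R$ and $\widehat\bD=\widehat\bD_{S_R}$. On the event of Lemma~\ref{det}, \eqref{zeta} yields
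\begin{equation}\label{Dbound}
\|\widehat\bD-\bD^\circ\|_{\hS}^2+\zeta^2(U)\le C\cE_t .
\end{equation}

\underline{\it Step (iii): the eigenvectors.}
Let $\widetilde\bD$ be the sum of the first $d$ terms of $\widehat\bD$ in Lemma~\ref{ls}(a). Then $\hS^{1/2}\widetilde\bD$ is a best approximation of $\hS^{1/2}\widehat\bD$ of rank at most $d$. Since $\bD^\circ$ has rank at most $d$, we get $\|\widetilde\bD-\bD^\circ\|_{\hS}\le2\|\widehat\bD-\bD^\circ\|_{\hS}$. By (D2), \eqref{Dbound} and Step (i),
\[
\|\widetilde\bD-\bD^*\|_{\bS}^2\le C_2\cE_t,
\]
where $C_2$ does not depend on $c_1$. We have $\sigma_d^2(\bS^{1/2}\bD^*)=\lambda_d$. So for $c_1<1/C_2$ the matrix $\widetilde\bD$ has rank $d$, and it has the same range as $\widehat\bbeta$.

Let $\bPi$ and $\widehat\bPi$ be the orthogonal projectors onto the ranges of $\bS^{1/2}\bbeta$ and $\bS^{1/2}\widehat\bbeta$. Then
\[
\tfrac12\lambda_d\|\widehat\bPi-\bPi\|_\F^2=\lambda_d\|(\bI-\widehat\bPi)\bPi\|_\F^2\le\|(\bI-\widehat\bPi)\bS^{1/2}\bD^*\|_\F^2\le C_2\cE_t .
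\]
From $\widehat\bbeta^\top\hS\widehat\bbeta=\bI_d$ and $\zeta(U)\le1/2$ we also get
\[
\|\bS^{1/2}\widehat\bbeta\widehat\bbeta^\top\bS^{1/2}-\widehat\bPi\|_\F=\|\widehat\bbeta^\top\bS\widehat\bbeta-\bI_d\|_\F\le2\sqrt d\,\zeta(U).
\]
Since $\bPi=\bS^{1/2}\bbeta\bbeta^\top\bS^{1/2}$ and $\lambda_d\le1$, it follows that
\[
\theta L(\widehat\bbeta,\bbeta)\le\|\widehat\bPi-\bPi\|_\F+2\sqrt d\,\zeta(U)\le C(\cE_t/\lambda_d)^{1/2}.
\]
This proves the first claim. The second follows by integrating over $t$, because $L^2\wedge1\le1$ and $Hne^{-\theta^2R/880}\le H/n$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor1}}

For (i) and (ii), take $J=\supp(\bbeta)$. For (iii), put $N=n/(K\delta)$. If $m_N=0$, then $\rho_N\ge1/\theta_1$ and there is nothing to prove. Otherwise let $J$ index the $m_N$ largest scores. Each is at least $K\tau(m_N)$, so $\cE(J)\le m_N/n+\theta_1\sum_{j>m_N}w_{(j)}$. \hfill$\Box$

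\subsection{Proof of Theorem \ref{lower}}

Passing from $\bb$ to $\bb'\in\mathcal U(\bb)$ permutes the scores and changes each by a factor of at most $2$. It changes $\lambda_d$ by a factor of at most $2\theta_1/\theta$. The upper bound therefore follows as in Corollary~\ref{cor1}(iii), with $J$ the new positions of the $m_{n/(2K\delta)}$ largest rows of $\bb$. We turn to the lower bound.

\underline{\it Step (i): reduction to projectors.}
Let $\bPi$ now denote the orthogonal projector onto the range of $\bbeta$. Given $\widetilde\bbeta\in\R^{p\times d}$, let $\widetilde\bPi$ be an orthogonal projector of rank $d$ with $\widetilde\bPi\widetilde\bbeta=\widetilde\bbeta$. Since $\bbeta^\top\bbeta\succeq\bI_d/\theta_1$, we have
\[
L(\widetilde\bbeta,\bbeta)\ge\|(\bI-\widetilde\bPi)\bbeta\bbeta^\top\|_\F\ge\|\widetilde\bPi-\bPi\|_\F/(\sqrt2\,\theta_1).
\]
As $\|\widetilde\bPi-\bPi\|_\F^2\le2d$, this gives
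\begin{equation}\label{proj}
L^2(\widetilde\bbeta,\bbeta)\wedge1\ge\|\widetilde\bPi-\bPi\|_\F^2/(2d\theta_1^2).
\end{equation}

\underline{\it Step (ii): divergence.}
Let $\bb',\bb''\in\mathcal U(\bb)$, $\bg'=\bS^{1/2}\bb'$ and $\bg''=\bS^{1/2}\bb''$. Both have squared operator norm at most $1/2$. Under $\PP_{\bb'}$, given $\tilde Y=h$, the vector $\bS^{-1/2}\bX$ is $\mathcal N_p(\bg'\bm z_h,\bI-\bg'\bg'^\top)$.

In the Kullback--Leibler divergence, the means contribute at most $\|\bg'-\bg''\|_\F^2$ after averaging over $h$. The covariances contribute $\frac12\sum_i(\nu_i-1-\log\nu_i)$, where $\nu_i\in[1/2,2]$ are their relative eigenvalues. This is at most
\[
\tfrac12\sum_i(\nu_i-1)^2\le2\|\bg'\bg'^\top-\bg''\bg''^\top\|_\F^2\le4\|\bg'-\bg''\|_\F^2 .
\]
Hence
\begin{equation}\label{kl}
D_{\rm KL}(\PP_{\bb'}^{\otimes n}\,\|\,\PP_{\bb''}^{\otimes n})\le5\theta_1n\|\bb'-\bb''\|_\F^2=\frac{N}{36}\|\bb'-\bb''\|_\F^2 .
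\end{equation}

\underline{\it Step (iii): the prior.}
Let $\bb_1,\dots,\bb_s$ be the nonzero rows of $\bb$, ordered so that $\|\bb_j\|_2^2=w_{(j)}$. Put $m=m_N$, $W=\sum_{j>m}w_{(j)}$ and $\lambda_*=\sigma_d^2(\bb)\le\lambda_d/\theta$. Choose a unit vector $\bv$ with $\|\bb\bv\|_2^2=\lambda_*$, and set
\[
\eta^2=\frac1{128}\Big(\frac1N\wedge\frac{\lambda_*}m\Big),\qquad \alpha^2=\frac1{128}\Big(1\wedge\frac{\lambda_*}W\Big),
\]
where division by zero gives $\infty$. Take disjoint blocks $I_1,\dots,I_s\subseteq[p]$ of sizes $q_j=\lceil\sqrt{p/j}\rceil\ge4$. They exist because $\sum_jq_j\le2\sqrt{ps}+s\le p$. Define $\bb(\omega)$ from independent $\omega_1,\dots,\omega_s$ as follows.
\begin{itemize}
\item For $j\le m$, $\omega_j$ is uniform on $\{0,1\}$. The row $\bb_j+\omega_j\eta\bv^\top$ is placed at a fixed position $i_j\in I_j$.
\item For $j>m$, $\omega_j$ is uniform on $I_j$. The row $\bb_j\pm\alpha w_{(j)}^{1/2}\bv^\top$ is placed at position $\omega_j$, with the plus sign exactly when $\bb_j\bv\ge0$.
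\end{itemize}
All other rows vanish. We have $w_{(j)}\ge1/N$ for $j\le m$, and $m\eta^2+\alpha^2W\le\lambda_*/64$. So $\bb(\omega)\in\mathcal U(\bb)$. The vector $\bm y=\bb(\omega)\bv$ satisfies $\bPi\bm y=\bm y$ and $\|\bm y\|_2\le2\sqrt{\lambda_*}$.

\underline{\it Step (iv): one block at a time.}
Condition on $\omega_{-j}=(\omega_i)_{i\ne j}$. We claim that every guess of $\omega_j$ from the data errs with probability at least $1/4$. For $j\le m$, the divergence \eqref{kl} is below $1/2$, and Pinsker's inequality applies. For $j>m$, we have $Nw_{(j)}<\ell(j)\le3\log q_j$. Two hypotheses differ by at most $3w_{(j)}$ in squared Frobenius norm, so their divergence is at most $\frac14\log q_j$. Fano's inequality (Yu, 1997) bounds the error probability below by $1-(\frac14\log q_j+\log2)/\log q_j\ge1/4$.

Let $\Delta_j$ be the least Frobenius distance between the submatrices $\bPi^{(I_j,\cdot)}$ for distinct values of $\omega_j$. Guessing by the nearest submatrix shows that
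\[
\E\big\{\|(\widetilde\bPi-\bPi)^{(I_j,\cdot)}\|_\F^2\mid\omega_{-j}\big\}\ge\Delta_j^2/16 .
\]

For $j>m$, the only nonzero row of $\bPi^{(I_j,\cdot)}$ is at position $\omega_j$. Its norm is at least $|y^{(\omega_j)}|/\|\bm y\|_2$. Hence $\Delta_j^2\ge\alpha^2w_{(j)}/(4\lambda_*)$.

For $j\le m$, write $i=i_j$ and mark the two hypotheses by one and two primes, in either order. Then $\bm y''=\bm y'\pm\eta\bm e_i$, where $\bm e_i$ is the $i$-th coordinate vector, and so
\[
(\bPi''-\bPi')\bm y'=\pm\eta(\bI-\bPi'')\bm e_i .
\]
The $i$-th entry gives $\Delta_j\ge\eta(1-\Pi''^{(i,i)})/(2\sqrt{\lambda_*})$. Since the order was arbitrary, $\Delta_j^2\ge\eta^2(1-\Pi^{(i,i)})^2/(4\lambda_*)$ for both values of $\omega_j$. The diagonal of $\bPi$ is nonnegative and sums to $d$. If $m>d$, the Cauchy--Schwarz inequality therefore gives $\sum_{j\le m}(1-\Pi^{(i_j,i_j)})^2\ge(m-d)^2/m\ge m/(d+1)^2$.

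Summing over the disjoint blocks,
\[
\E\|\widetilde\bPi-\bPi\|_\F^2\ge c\Big(1\wedge\frac W{\lambda_*}\Big)+c\Big(1\wedge\frac{m}{N\lambda_*}\Big)\mathbf 1_{\{m>d\}} .
\]
If $m<d$, then $W\ge\lambda_*$ by the Eckart--Young theorem, and the first term is a constant. Together with \eqref{proj}, this proves the claim in all cases. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor2}}

The upper bounds follow from Corollary~\ref{cor1}, Remark~\ref{rem1} and the monotonicity of $k\ell(k)$.

For the lower bounds, let $s'=2d\lfloor s/(2d)\rfloor\ge s/2$ and $N=180n$. Choose $a\ge a'>0$ with $a+a'=4d\lambda/s'$. Let $\bb$ have $s'/2$ rows of squared norm $a$ and $s'/2$ rows of squared norm $a'$, with each group divided equally among the $d$ coordinate axes. Then $\bb^\top\bb=2\lambda\bI_d$. For $\bb'\in\mathcal U(\bb)$, the eigenvalues lie in $[\lambda,3\lambda]$, and the nonzero rows of the corresponding $\bbeta$ have norms within a factor $(9/7)^2\sqrt{a/a'}$. So $\PP_{\bb'}\in\mathcal M$ whenever $a/a'\le\mu^2/4$.

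In the second case take $a=a'$. Then $m_N=s'>d$, and Theorem~\ref{lower} gives $cs/(n\lambda)$.

In the first case take $a'=\min\{2d\lambda/s',\ell(s')/(2N)\}$. Either $a=a'$, or $a/a'\le8dN\lambda/\{s'\ell(s')\}\le\mu^2/4$ for small $c$. Now $m_N\le s'/2$, so the sum in \eqref{rho} is at least $s'a'/2$. Theorem~\ref{lower} gives $c\{1\wedge s\ell(s)/(n\lambda)\}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{counter}}

Let $I=\{3,\dots,l+2\}$. Let $\bS$ be symmetric with unit diagonal, $\Sigma^{(1,2)}=-1/2$, $\Sigma^{(1,j)}=1/(2\sqrt l)$ for $j\in I$, and all other entries above the diagonal zero. Its eigenvalues are $1$ and $1\pm2^{-1/2}$. Put $\bbeta=(2,1,0,\dots,0)^\top/\sqrt3$, and use $\PP_{\bb}$ with $\bb=\bbeta/2$ and $H=2$. Then $\lambda_1=1/4$. The vector $\bg=\bS\bb$ has $g^{(2)}=0$, $g^{(j)}=(12l)^{-1/2}$ for $j\in I$, and $g^{(j)}=0$ for $j>l+2$.

\underline{\it Proof of (i).}
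The eigenvalue conditions (A1) and (A1$'$) of ZWC are immediate. Their (A2$'$) holds with $\mu=\sqrt3$, since $\bm\gamma=(\sqrt3/2,1/2,0,\dots,0)^\top$. Their (A4) bounds the squared diagonal entries of $\bL$; these are conditional variances and lie in $[1-2^{-1/2},1]$. The sample size conditions hold for large $n$.

It remains to check (A3). Let $\bm M=\bL^{-1}\bS_E\bL^{-\top}$, with sample versions $\widehat\bL$ and $\widehat{\bm M}$. We need the principal submatrices of $\widehat\bL-\bL$ and $\widehat{\bm M}-\bm M$ on each set $S$ to have operator norm at most $C\sqrt{|S|\log(p)/n}$, simultaneously, with probability at least $1-1/p$.

For fixed $p$, $\sqrt n(\hS-\bS,\hG-\bG)$ converges in law to a centred Gaussian pair $(\bZ_1,\bZ_2)$. Since $\bX$ is $\pm\bg$ plus independent Gaussian noise of bounded covariance, $\mathrm{Var}\langle\bm V,\bZ_i\rangle\le C\|\bm V\|_\F^2$ for all $\bm V$, with $C$ free of $p$. By the delta method, $\sqrt n(\widehat\bL-\bL,\widehat{\bm M}-\bm M)$ converges in law to
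\begin{align*}
\bZ_L&=\bL\,\mathrm{low}(\bL^{-1}\bZ_1\bL^{-\top}),\\
\bZ_M&=\bL^{-1}(\bZ_2\bG^\top+\bG\bZ_2^\top)\bL^{-\top}-\bL^{-1}\bZ_L\bm M-\bm M\bZ_L^\top\bL^{-\top},
\end{align*}
where ``low'' keeps the strict lower triangle and half the diagonal. These linear maps are bounded in Frobenius norm uniformly in $p$. So $\bu^\top\bZ_L\bv$ and $\bu^\top\bZ_M\bv$ have variance at most $C$ for unit $\bu,\bv$.

Take a union bound over $S$ and over pairs of points in a $1/4$-net, of size $9^{|S|}$, of the unit sphere of $\R^S$. With probability at least $1-1/(2p)$, all principal submatrices of $\bZ_L$ and $\bZ_M$ have norm less than $C\sqrt{|S|\log p}$. The portmanteau theorem gives (A3) for all large $n$.

\underline{\it Proof of (ii).}
Since $H=2$, $\hS_E$ has rank at most one, so the score of ZWC on a set $S$ equals $\hat w_j(S)$. As $n\to\infty$, almost surely $T(S)\to\bg^{(S)\top}(\bS^{(S,S)})^{-1}\bg^{(S)}$. Likewise $\hat w_j(S)$ tends to the squared entry of $(\bS^{(S,S)})^{-1}\bg^{(S)}$ for covariate $j$, which is at most $1$.

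If $1\notin S$, then $\bS^{(S,S)}=\bI$ and the limit for $j=2$ is zero. So the expected score of covariate $2$ in a group, given the data, has limit superior at most $Bk(k-1)/\{p(p-1)\}$.

Now fix $j\in I$. For large $p$, with probability at least $k/(2p)$, the first subset of a group meets $[l+2]$ exactly in $\{j\}$ and the others miss $[l+2]$. For large $n$ that subset is then retained. So the expected score of $j$ has limit inferior at least $k/(24lp)$.

For large $p$ the second bound exceeds the first. By Hoeffding's inequality, all $l$ members of $I$ outrank covariate $2$ with probability tending to one. On this event the second entry of the estimator is zero, and $L\ge(\beta^{(2)})^2=1/3$. \hfill$\Box$

\subsection{Proof of auxiliary lemmas}\label{aux}

\subsubsection{Proof of Lemma \ref{ls}}

Let $\bm\Omega=P_S\hS P_S$. Since $\hG\hG^\top\preceq\hS$, the columns of $P_S\hG$ lie in the range of $\bm\Omega$. The singular value decomposition of $(\bm\Omega^+)^{1/2}\hG$ is $\sum_i\hat\lambda_i^{1/2}(\bm\Omega^{1/2}\hat\bv_i)\hat\bu_i^\top$. This gives the formula for $\widehat\bD_S$ and $Q(\widehat\bD_S)=T(S)$.

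The matrix $\bm G=\hG-\hS\widehat\bD_S$ satisfies $P_S\bm G=\bm0$, and for every $\bm E$,
\[
Q(\widehat\bD_S+\bm E)=T(S)+2\langle\bm G,\bm E\rangle-\|\bm E\|_{\hS}^2 .
\]
Taking $\bm E$ supported in $S$ completes (a), and $\bm E=-P_{\{j\}}\widehat\bD_S$ gives (b). For (c), the choice $\bm E=P_{\{j\}}\bm G/2$ gives $T(S\cup\{j\})-T(S)\ge\|\bm G^{(j,\cdot)}\|_2^2/2$. Maximizing over $\bm E$ supported in $S\cup M$ gives $T(S\cup M)-T(S)\le(2/\theta)\|P_M\bm G\|_\F^2$. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{det}}

For $0\le i<k\le p$, the mean of $\ell$ over $\{i+1,\dots,k\}$ is at most its mean over $[k]$. By $k!\ge(k/e)^k$, the latter is at most $\ell(k)+1\le2\ell(k)$. Hence
\begin{equation}\label{pen}
(k-i)\tau(k)\le\pen(k)-\pen(i)\le2(k-i)\tau(k).
\end{equation}

\underline{\it Step (i): the relevant sets are small.}
By Lemma~\ref{ls}(b), removals do not decrease $\Phi$. So $\Phi(S_r)$ is nondecreasing in $r$, starting from $0$, and $|S_r|\tau(|S_r|)\le\pen(|S_r|)\le T(S_r)\le H$. The set function $|U|\tau(|U|)$ is increasing, and it is subadditive because $\tau$ is nonincreasing. By (D1), it is at most $H+3(H+1)\le6H$ on the union of $S_r$, $J$ and any $2m$ further indices. On such sets, (C1) and (D2) show that $\hS$ has eigenvalues at least $\theta/2$ and diagonal entries at most $2$.

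\underline{\it Step (ii): a potential.}
Define $\gap(S)=Q(\bD^\circ)-T(S)$ and
\[
V_r=Q(\bD^\circ)-\pen(m)-\Phi(S_r)+6\varepsilon^2,
\]
which is nonincreasing in $r$. Fix $r\ge0$ and write
\[
S=S_r,\quad F=S\setminus J,\quad M=J\setminus S,\quad \bDel=\widehat\bD_S-\bD^\circ,\quad x=\|\bDel\|_{\hS}^2\ge\tfrac\theta2\|\bDel\|_\F^2 .
\]
Every $j\in F$ survived the removal loop, so $2\|\bDel^{(j,\cdot)}\|_2^2\ge\tau(|S|)$. Every $j\in M$ has $\bDel^{(j,\cdot)}=-\bD^{\circ(j,\cdot)}$. With (D1), these facts give
\begin{equation}\label{FM}
|F|\tau(|S|)\le\frac{4x}\theta,\qquad |M|\tau(m)\le\frac{\|\bDel\|_\F^2}{K}+\varepsilon^2\le\frac{\theta x}{160}+\varepsilon^2 .
\end{equation}
By (D3) with $U=S\cup J$, and since $\tau(|U|)\le\tau(|S|)$,
\[
2|\langle\bXi,\bDel\rangle|\le x/4+4(\varepsilon^2+x/16)=x/2+4\varepsilon^2 .
\]
Expanding $Q$ at $\bD^\circ$ gives $\gap(S)=x-2\langle\bXi,\bDel\rangle$. Therefore
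\begin{equation}\label{gap}
x/2-4\varepsilon^2\le\gap(S)\le3x/2+4\varepsilon^2 .
\end{equation}
By \eqref{pen}, $-2|M|\tau(m)\le\pen(|S|)-\pen(m)\le2|F|\tau(|S|)$. Combining this with \eqref{FM} and \eqref{gap},
\begin{equation}\label{V}
x/4\le V_r\le10x/\theta+10\varepsilon^2 .
\end{equation}

\underline{\it Step (iii): contraction.}
Condition on the first $r$ rounds, and suppose that $V_r>\bar V:=4010\,\varepsilon^2/\theta^2$. By \eqref{V}, $\varepsilon^2<\theta x/400$ and $V_r\le11x/\theta$. Then $\gap(S)>0$ by \eqref{gap}, so $M\ne\emptyset$ by Lemma~\ref{ls}(a). Let $A$ be the power of two with $|M|\le A<2|M|$. Round $r+1$ uses this value, since $|M|\le\bar s$.

Consider one of its $A$ groups, and let $S'\supseteq S$ be the current set. At least one of the $B$ draws falls in $M$ with probability at least $1-e^{-|M|/A}\ge|M|/(2A)$, and the first such draw is uniform on $M$. The set $S'\cup M$ is small and contains $J$. By Lemma~\ref{ls}(c) and (a), the expected increase of $T$ is at least
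\[
\frac1{2A}\sum_{j\in M}\{T(S'\cup\{j\})-T(S')\}\ge\frac{\theta}{8A}\{T(S'\cup M)-T(S')\}\ge\frac\theta{8A}\gap(S').
\]
This holds for either sign of $\gap(S')$. Iterating over the $A$ groups,
\[
\E\gap(S_{r+1,A})\le\Big(1-\frac\theta{8A}\Big)^A\gap(S)\le\Big(1-\frac\theta{10}\Big)\gap(S).
\]
Fewer than $2|M|$ indices are added, $\tau$ is nonincreasing, and $|S|+|M|\ge m$. So by \eqref{pen} the penalty grows by at most $2\{\pen(|S|+|M|)-\pen(|S|)\}\le4|M|\tau(m)$. Since $\Phi(S_{r+1})\ge\Phi(S_{r+1,A})$, \eqref{FM} and \eqref{gap} give
\[
\E(V_r-V_{r+1})\ge\frac\theta{10}\Big(\frac x2-4\varepsilon^2\Big)-\frac{\theta x}{40}-4\varepsilon^2\ge\frac{\theta x}{80}\ge\frac{\theta^2}{880}V_r .
\]

\underline{\it Step (iv): conclusion.}
The sequence $V_r$ is nonnegative and nonincreasing, so Step (iii) implies
\[
\E\big(V_{r+1}\mathbf 1_{\{V_{r+1}>\bar V\}}\big)\le(1-\theta^2/880)\,\E\big(V_r\mathbf 1_{\{V_r>\bar V\}}\big).
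\]
Also $V_0\le T(J)+6\varepsilon^2\le H+6\varepsilon^2\le Hn\bar V$. Markov's inequality gives $\PP(V_R>\bar V)\le Hne^{-\theta^2R/880}$. When $V_R\le\bar V$, the conclusion follows from \eqref{V} and \eqref{FM}. \hfill$\Box$

\subsubsection{Proof of Lemma \ref{conc}}

We use the following result of Vershynin (2012, Theorem 5.39 and Remark 5.40). Take $n$ independent copies of a vector in $\R^q$ whose unit linear forms have $\psi_2$-norm at most $\sigma'$. With probability at least $1-2e^{-u}$, the sample second moment matrix is within $\epsilon\vee\epsilon^2$ of its mean in operator norm, where $\epsilon=C(\sigma')\sqrt{(q+u)/n}$.

Apply this to $\bm\xi=\bm W_U(\bX-\E\bX)^{(U)}$ augmented by the $H$ slice indicators, with $q=|U|+H$ and $\sigma'=\sigma+1$. Choose $c_0$ so that $\epsilon\le p_0/2$. Let $\bm a_h=\E(\bm\xi\mathbf 1_{\{\tilde Y=h\}})$, so that $\|\bm a_h\|_2\le1$, and let $\hat{\bm a}_h$ be its sample version. Write $\E_n$ for the sample mean. The blocks of the second moment matrix give
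\[
\|\E_n(\bm\xi\bm\xi^\top)-\bI\|_\op\le\epsilon,\qquad\|\hat{\bm a}_h-\bm a_h\|_2\le\epsilon,\qquad|\hat p_h-p_h|\le\epsilon .
\]
It follows that $\bar{\bm\xi}=\sum_h(\hat{\bm a}_h-\bm a_h)$ has norm at most $H\epsilon$.

Now $\bm W_U\hS^{(U,U)}\bm W_U=\E_n(\bm\xi\bm\xi^\top)-\bar{\bm\xi}\bar{\bm\xi}^\top$. The $h$-th column of $\bm W_U(\hG-\bG)^{(U,\cdot)}$ is $\hat p_h^{-1/2}\hat{\bm a}_h-p_h^{-1/2}\bm a_h-\hat p_h^{1/2}\bar{\bm\xi}$. Since $\hat p_h\ge p_0/2$, we conclude that $\zeta(U)\le C\epsilon$. \hfill$\Box$

\section*{References}
\small
\begin{description}\itemsep0pt
\item Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34, 584--653.
\item Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.
\item Chen, C.-H. and Li, K.-C. (1998). Can SIR be as popular as multiple linear regression? \emph{Statist. Sinica} 8, 289--316.
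\item Chen, X., Zou, C. and Cook, R. D. (2010). Coordinate-independent sparse sufficient dimension reduction and variable selection. \emph{Ann. Statist.} 38, 3696--3723.
\item Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{Proc. ICML}.
\item Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \emph{Ann. Statist.} 47, 3069--3098.
\item Gataric, M., Wang, T. and Samworth, R. J. (2020). Sparse principal component analysis via axis-aligned random projections. \emph{J. R. Stat. Soc. B} 82, 329--359.
\item Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.
\item Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. \emph{Ann. Statist.} 42, 1751--1786.
\item Khanna, R., Elenberg, E., Dimakis, A., Negahban, S. and Ghosh, J. (2017). Scalable greedy feature selection via weak submodularity. \emph{Proc. AISTATS}.
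\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.} 49, 1--20.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.} 46, 580--610.
\item Lin, Q., Zhao, Z. and Liu, J. S. (2019). Sparse sliced inverse regression via Lasso. \emph{J. Amer. Statist. Assoc.} 114, 1726--1739.
\item Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondr\'ak, J. and Krause, A. (2015). Lazier than lazy greedy. \emph{Proc. AAAI}.
\item Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. \emph{Proc. ALT}.
\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
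\item Neykov, M., Lin, Q. and Liu, J. S. (2015). Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.
\item Tan, K., Shi, L. and Yu, Z. (2020). Sparse SIR: optimal rates and adaptive estimation. \emph{Ann. Statist.} 48, 64--85.
\item Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, 210--268. Cambridge University Press.
\item Yu, B. (1997). Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, 423--435. Springer.
\item Yu, Z., Dong, Y. and Zhu, L.-X. (2016). Trace pursuit: a general framework for model-free variable selection. \emph{J. Amer. Statist. Assoc.} 111, 813--821.
\item Zhang, J., Wu, R. and Chen, X. (2023). Optimal sparse sliced inverse regression via random projection. arXiv:2305.05141. Journal version: \emph{J. Comput. Graph. Statist.} 35 (2026), 782--794.
\item Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. \emph{IEEE Trans. Inform. Theory} 57, 4689--4708.
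\item Zhang, Y., Li, Z., Liu, S., Wang, X. and Yin, J. (2025). Rethinking hard thresholding pursuit: full adaptation and sharp estimation. arXiv:2501.02554.
\end{description}

\end{document}
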